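# What the Violated Constraints Reveal in the LP-Based SOR Method for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shiau's LP-based SOR method for positive semidefinite linear complementarity problems guesses which variables vanish from the record of violated constraints. We ask what this record contains. If the movement of SOR on one subproblem fails to halve during many cycles, say W, then the accumulated step multipliers themselves solve the complementarity problem with backward error $O(W^{-1/4})$, and the exponent is sharp. If the subproblems are ended by a relative tolerance and $q\ne0$, every run either converges linearly or has error of exact order $k^{-1/2}$ after k cycles. Slow runs exist precisely when no solution is strictly complementary. Late in a slow run, a fixed number of cycles suffices for each of Shiau's two guessing rules to retain a solution. This gives an enhancement without fill-in that converges linearly in both cases. Throughout, the problem is solvable and the relaxation factors stay in a compact subinterval of (0, 2).

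**Key Words.** Complementarity problems, relaxation methods, active constraints, degeneracy, rates of convergence.

## 1. Introduction

The subject of this paper is the linear complementarity problem (LCP)

$$x\ge0,\qquad w(x):=Mx+q\ge0,\qquad f(x):=x^Tw(x)=0. \tag{1}$$

The n-by-n matrix M is positive semidefinite but need not be symmetric. We assume that (1) is solvable and exclude the trivial case $q=0$.

Shiau (Ref. 1) replaces $f\le0$ by a linear cut, applies the relaxation method (SOR) of Refs. 2-3 to the resulting inequalities, and renews the cut from time to time. He adds two heuristic rules. A constraint that keeps being violated is made an equation. If a constraint has not been violated lately, its complementary partner is made an equation. In one of his tests, the heuristic reduced the computing time from 37 minutes to 14 seconds.

The first rule rests on the fact that a constraint violated infinitely often is active at the limit. The second seems to need the converse, which is false. Nor is it clear why the violated constraints should be the ones whose removal speeds up the method. We therefore ask what the record of violations says about the solution.

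The answer is that, when SOR stalls, the record is itself an approximate solution. Add up the multipliers of the steps taken on $w_i\ge0$, and divide by the corresponding sum for the cut. The quotient approximates $x_i$. Likewise, the steps on $x_i\ge0$ give $w_i$ (Theorem 2.1). An unviolated constraint has sum zero, and this is the reason for the second rule. Under a relative tolerance, we then determine the possible rates of convergence (Theorem 3.1) and prove that each rule is eventually safe on every run that is not linearly convergent (Theorem 4.1).

Earlier identification results use nondegeneracy (Ref. 4), or compare constraint values with an error estimate (Ref. 5). Fält and Giselsson (Ref. 6) point out that the usual theory of finite identification does not apply to projection methods for feasibility problems, and they give a polyhedral example in which it fails. Our identification uses only the indices of violated constraints and covers degenerate problems.

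As to rates, upper bounds of order $k^{-1/2}$ for projection methods follow from square-root error bounds (Ref. 7). Such an error bound holds for (1) (Ref. 8), and it becomes linear if there is a strictly complementary solution (Ref. 9). Exact rates are known for alternating projections between a subspace and certain semialgebraic sets (Ref. 10). What is new in Theorem 3.1 is the matching lower bound on every degenerate problem, together with the absence of intermediate rates.

Two ideas are borrowed. Accumulated steps have been used to form implied inequalities in the relaxation method (Ref. 11) and dual estimates in subgradient methods (Ref. 12). The self-duality in Lemma 3.1(a) is Cottle's argument (Ref. 13).

Norms are Euclidean. The feasible set is $S=\{y\mid y\ge0,\ w(y)\ge0\}$, the solution set is $\bar S$, and $d(y)$ is the distance from y to $\bar S$. We put $Q=(M+M^T)/2$ and $|y|_Q^2=y^TQy$. The constraints of S are written $c_i(y)\ge0$, where $c_i(y)=y_i$ and $c_{n+i}(y)=w_i(y)$ for $i\le n$. The gradient of $c_i$ is $a_i$, and its partner has index $i'=i\pm n$. The letter K denotes positive constants that may change from line to line, and $\alpha\asymp\beta$ means $\alpha/K\le\beta\le K\alpha$.

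We often use Hoffman's theorem (Ref. 14): the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities, and the constant depends only on the coefficient matrix.

## 2. Method and Tally Theorem

The cut at a point x is the inequality

$$f_x(y):=f(x)+\nabla f(x)^T(y-x)=f(y)-|y-x|_Q^2\le0. \tag{2}$$

It holds on $\bar S$, whatever x is. Fix $0<\mu_1\le\mu_2<2$ and an integer $m\ge2n+1$. To *check* an affine inequality $h\ge0$ at z is to do nothing if $h(z)\ge0$, and otherwise to *relax* it by moving to

$$z^+=z+\lambda\nabla h,\qquad \lambda=-\mu h(z)/\|\nabla h\|^2, \tag{3}$$

with any $\mu\in[\mu_1,\mu_2]$. For the cut, $h=-f_x$.

### 2.1 Iterative Scheme

Step 1. Given the SOR point $z^k$, choose a cut point $x^k$, possibly the previous one.

Step 2. (Cycle k.) Starting from $z^k$, check the 2n constraints and the cut at $x^k$ in any order, each at least once, with at most m checks in all. Call the result $z^{k+1}$.

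Step 3. Increase k and return to Step 1.

In this section the choice of $x^k$ is arbitrary. The *movement* $L_k$ is the sum of the lengths of the steps in cycle k.

A *window* is a set of consecutive cycles $k,\dots,k+W-1$. For a window, let J be the set of i for which $c_i\ge0$ was relaxed. We study the heuristic in the following form.

**Rule 1.** If $i\in J$, impose $c_i=0$.

**Rule 2.** If $i\notin J$, impose $c_{i'}=0$.

A rule is *safe* if some solution satisfies all the equations that it imposes.

Let $\Lambda_i$ be the sum of the multipliers $\lambda$ used on $c_i\ge0$ in the window, and let $\Gamma$ be the sum used on cuts. If $\Gamma>0$, define the *tallies* $u,s\in R^n$ by

$$u_i=\Lambda_{n+i}/\Gamma,\qquad s_i=\Lambda_i/\Gamma .$$

Adding the steps gives

$$s+M^Tu=\bar g+(z^{k+W}-z^k)/\Gamma, \tag{4}$$

where $\bar g$ is the $\lambda$-weighted mean of the gradients $\nabla f(x^j)$ of the relaxed cuts.

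**Lemma 2.1.** Let $\kappa=(2-\mu_2)/(m\mu_2)$. For every point p, each step satisfies

$$\|z-p\|^2-\|z^+-p\|^2=\frac{2-\mu}{\mu}\|z^+-z\|^2+2\lambda h(p), \tag{5}$$

and each window satisfies

$$\|z^{k+W}-p\|^2+\kappa\sum_jL_j^2\le\|z^k-p\|^2-2\sum_{\rm steps}\lambda h(p). \tag{6}$$

Every inequality $h\ge0$ checked in cycle k satisfies

$$-h(z^k)\le(1+1/\mu_1)\|\nabla h\|L_k. \tag{7}$$

**Proof.** Expanding the square gives (5). Summation and the Cauchy-Schwarz inequality give (6). The inequality $h\ge0$ is checked at a point z within $L_k$ of $z^k$, and $-h(z)\le\|\nabla h\|L_k/\mu_1$ by (3). This gives (7). □

The next lemma says that a long path is nearly closed, and that the cut contributes substantially to it.

**Lemma 2.2.** For a window, let $\Sigma=\sum_jL_j^2$ and let G be the total length of the steps on cuts. Suppose that some $p\in S$ is within distance $A>0$ of $z^k$ and of the half-space of every relaxed cut. If $\kappa\Sigma\ge2A^2$, then

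$$G\ge\frac{\kappa\Sigma}{4A},\qquad \|z^{k+W}-z^k\|\le\frac{8AG}{\sqrt{\kappa\Sigma}}.$$

**Proof.** Steps on the constraints of S have $h(p)\ge0$. For a step on a cut, $-\lambda h(p)$ is at most A times its length. So (6) yields

$$\|z^{k+W}-p\|^2+\kappa\Sigma\le A^2+2AG.$$

The first claim follows, and it implies $A\le2G$. Hence

$$\|z^{k+W}-z^k\|\le A+2\sqrt{AG}\le4G\sqrt{A/G}.$$

Now use $A/G\le4A^2/(\kappa\Sigma)$. □

**Theorem 2.1. Tally Theorem.** There are constants $W_0$ and K, depending only on $M,m,\mu_1,\mu_2$, with the following property. Suppose that a window of $W\ge W_0$ cycles uses one cut point x, and that $L_j\ge L_k/2>0$ throughout the window. Put

$$B=\|\nabla f(x)\|+\|z^k\|+\|z^{k+W}\|.$$

Then $\Gamma>0$, and there are a vector $\tilde q$ and a solution $\tilde u$ of the LCP with data $(M,\tilde q)$ such that, with $\tilde s=M\tilde u+\tilde q$,

$$\|\tilde u-u\|+\|\tilde s-s\|+\|\tilde q-q\|\le KBW^{-1/4}. \tag{8}$$

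This solution obeys Rule 2 for the problem $(M,\tilde q)$.

**Proof.** Let p be the projection of $z^k$ on S. By (7) and Hoffman's theorem, we may take $A=KL_k$ in Lemma 2.2, with K independent of q. Since $\Sigma\ge WL_k^2/4$, the lemma applies if $W_0$ is large enough. Thus $G=\Gamma\|\nabla f(x)\|>0$, and $\xi:=(z^{k+W}-z^k)/\Gamma$ satisfies

$$\|\xi\|\le KBW^{-1/2}.$$

The lemma also gives $\sum_jL_j\le2\Sigma/L_k\le KG$. Therefore $\|u\|\le K\sum_jL_j/\Gamma\le KB$.

We now apply (6) a second time, with the tally u as the point p. By (2),

$$\sum_{\rm steps}\lambda h(u)=\Gamma\,[\,s^Tu+u^Tw(u)-f_x(u)\,]=\Gamma\,[\,s^Tu+|u-x|_Q^2\,].$$

Consequently

$$s^Tu+|u-x|_Q^2\le\xi^T\Big(u-\tfrac12(z^k+z^{k+W})\Big)\le KB^2W^{-1/2}. \tag{9}$$

Both terms on the left are nonnegative. Since $\nabla f(x)=2Qx+q$, equation (4) reads

$$s-w(u)=2Q(x-u)+\xi .$$

Hence $\|s-w(u)\|\le KBW^{-1/4}$.

Obtain $(\tilde u,\tilde s)$ by setting a smallest entry of each pair $(u_i,s_i)$ to zero, and put $\tilde q=\tilde s-M\tilde u$. The squares of the changes add up to at most $s^Tu$, so (8) follows from (9). A constraint outside J has tally zero, and zero entries remain zero. This is Rule 2. □

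**Corollary 2.1.** There is $\gamma>0$, depending only on $(M,q)$, such that Rule 2 is safe for (1) itself whenever Theorem 2.1 applies with $KBW^{-1/4}<\gamma$.

**Proof.** For given J, the vectors $\tilde q=\tilde s-M\tilde u$ for which Rule 2 is safe form a finite union of finitely generated cones. This is a closed set. Let $\gamma$ be the least positive distance from q to one of these finitely many sets. □

## 3. The Two Rates of Convergence

We next determine when stalling occurs. Define the violation and the residual by

$$v(y)=\max\{0,-c_1(y),\dots,-c_{2n}(y)\},\qquad r(y)=\max\{v(y),f(y)\}.$$

Fix $\tau\in(0,1]$. From now on, a *run* is a sequence generated by Scheme 2.1 in which

$$\max\{v(z^k),\,f_{x^k}(z^k)\}\ge\tau f(z^k)\quad\text{for all }k. \tag{10}$$

Condition (10) is a relative tolerance. One may keep the old cut until $z^k$ solves its subproblem to within $\tau f(z^k)$, and then perform the line search of Ref. 1. If (10) still fails, the choice $x^k=z^k$ satisfies it. This tolerance and safeguard are our specification; the experiments in Ref. 1 use absolute tolerances. Constants may now also depend on q and $\tau$.

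Let $\bar x\in\bar S$, $g=\nabla f(\bar x)=w(\bar x)+M^T\bar x$, and $\ell(y)=g^T(y-\bar x)$. Then

$$f(y)=\ell(y)+|y-\bar x|_Q^2,\qquad \ell(y)=\sum_{i=1}^{2n}c_{i'}(\bar x)\,c_i(y). \tag{11}$$

So $\ell\ge0$ on S. With $F=\{y\in S\mid \ell(y)\le0\}$, we obtain the familiar description

$$\bar S=\{y\in F\mid Q(y-\bar x)=0\}. \tag{12}$$

In particular, g, $\ell$ and F do not depend on $\bar x$. Let $e(y)$ be the distance from y to F. We call (1) *degenerate* if no solution has $x+w(x)>0$.

Call an index set J *decisive* if its constraints are all active at one solution and g lies in the cone generated by $\{a_i\mid i\in J\}$. The next two lemmas collect facts that are essentially known (Refs. 8, 13, 15).

**Lemma 3.1.**

(a) Suppose that $g=\sum\pi_ia_i$, where $\pi\ge0$ is supported on the constraints active at a solution. Then $\pi=(w(u),u)$ for some $u\in\bar S$. Hence each rule is safe if J is decisive.

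(b) $g\ne0$.

(c) $F\ne\bar S$ if and only if (1) is degenerate.

**Proof.** (a) Let $\bar x$ be that solution and write $\pi=(s,u)$. Then $s-w(\bar x)=M^T(\bar x-u)$ and $s^T\bar x=u^Tw(\bar x)=0$. Multiplying by $\bar x-u$ gives

$$|\bar x-u|_Q^2=-u^Ts\le0.$$

So $u^Ts=0$ and $M^T(\bar x-u)=M(u-\bar x)$, whence $s=w(u)$. For decisive J, Rule 1 holds at $\bar x$ and Rule 2 holds at u.

(b) Otherwise (a), with $\pi=0$, gives $q=0$.

(c) If $\bar x$ is strictly complementary, (11) shows that every point of F is complementary. Conversely, let $F=\bar S$. Every solvable linear program has a strictly complementary primal-dual pair (Ref. 16). For the minimization of $\ell$ on S, this gives $y\in F$ and a multiplier $\pi$ with $c_i(y)+\pi_i>0$ for all i. By (a), $\pi_i=c_{i'}(u)$ with $u\in\bar S$. Then $(y+u)/2$ is a strictly complementary solution of (1). □

**Lemma 3.2.** For all y, we have $d(y)\le K(r(y)+\sqrt{r(y)})$. Moreover,

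$$r(y)\asymp e(y)+d(y)^2\qquad\text{if }d(y)\le1, \tag{13}$$

$$|x-\bar x|_Q^2+\|\nabla f(x)-g\|^2\le Kr(y)\qquad\text{if }f_x(y)>0. \tag{14}$$

**Proof.** Since $\ell\le f\le r$, Hoffman's theorem gives $e\le Kr$. Since $|\ell|\le\|g\|e$, (11) gives $|y-\bar x|_Q^2\le Kr(y)$. Hoffman's theorem for (12) now bounds d. These estimates give one half of (13). The other half follows from $v\le Ke$ and $f\le\|g\|e+\|Q\|d^2$.

If $f_x(y)>0$, then $|x-y|_Q^2<r(y)$ by (2). The triangle inequality and $\nabla f(x)-g=2Q(x-\bar x)$ give (14). □

We write $d_k,e_k,r_k$ for the values at $z^k$.

**Theorem 3.1.** Every run converges to a solution $z^*$ and is of exactly one of two kinds.

(a) *Fast:* for all large k, $L_k\ge d_k/K$ and $d_{k+1}\le\sigma d_k$, with a constant $\sigma<1$.

(b) *Slow:* for all large k, $d_k\asymp\|z^k-z^*\|\asymp k^{-1/2}$ and $L_k\asymp r_k\asymp1/k$.

If (1) is not degenerate, every run is fast. If it is degenerate, there is an open set U, containing feasible points arbitrarily close to every solution, such that every run with some $z^k\in U$ is slow.

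**Proof.** *Convergence.* By (5), no step increases the distance to any solution. So the run is bounded, and $L_k\to0$ by (6). From (10), (7) and (14),

$$r_k\le K(1+\sqrt{r_k})L_k.$$

Thus $r_k\to0$ and $d_k\to0$. Since $\|z^j-z^k\|\le2d_k$ for $j\ge k$, the run converges to some $z^*\in\bar S$. The numbers $D_k=\|z^k-z^*\|$ satisfy $d_k\le D_k\le2d_k$.

*Movement.* By (13), (14) and $g\ne0$, there is $\delta_0\in(0,1]$ such that every cut violated at a point y with $d(y)\le\delta_0$ has

$$\|g\|/2\le\|\nabla f(x)\|\le2\|g\|. \tag{15}$$

A step from such a point has length at most $Kr(y)$. The function r is Lipschitz on the convex set $\{d\le1\}$, and a cycle has at most m steps. Hence, if $d_k\le\delta_0$, then $r\le Kr_k$ throughout cycle k, and

$$L_k\asymp r_k\asymp e_k+d_k^2. \tag{16}$$

*Attraction to F.* Let $d_k\le\delta_0$ and let p be the projection of $z^k$ on F. Since $\bar S\subset F$, we have $d(p)\le d_k$. Therefore

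$$f_x(p)\le f(p)\le\|Q\|d_k^2\quad\text{for every }x. \tag{17}$$

By (6), (15) and (17),

$$e_{k+1}^2\le e_k^2-\kappa L_k^2+KL_kd_k^2\le e_k^2-\tfrac12\kappa L_k^2+Kd_k^4 .$$

Using (16) and $d_{k+1}\ge d_k-L_k$, we find constants $\theta\in(0,1)$ and $K_1$ with

$$e_{k+1}\le\theta^3e_k+K_1d_k^2,\qquad d_{k+1}\ge d_k-K_1(e_k+d_k^2). \tag{18}$$

Choose $\eta\in(0,1)$ and then $\delta\in(0,\delta_0]$ so small that

$$K_1(\eta+\delta)\le1-\theta,\qquad \theta^3\eta+K_1\delta<\theta\eta.$$

Put

$$U=\{y\mid 0<d(y)<\delta,\ \ e(y)<\eta\,d(y)\}.$$

*Runs that avoid U.* For large k we have $e_k\ge\eta d_k$, so $L_k\ge d_k/K$. By (6), $d_{k+1}^2\le d_k^2-\kappa L_k^2$. The run is fast.

*Runs that enter U.* If $z^k\in U$, then (18) gives $d_{k+1}\ge\theta d_k>0$ and $e_{k+1}<\theta\eta d_k\le\eta d_{k+1}$. So the run stays in U, and

$$e_{k+1}/d_{k+1}^2\le\theta\,e_k/d_k^2+K_1/\theta^2 .$$

Hence $e_k\le Kd_k^2$ for large k, and $L_k\asymp r_k\asymp D_k^2$ by (16).

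Now use (5) with $p=z^*$. For large k, every relaxed constraint of S is active at $z^*$. A relaxed cut has $h(z^*)=|x^k-z^*|_Q^2\le Kr_k$ by (14), and its multiplier is at most $KL_k$ by (15). Therefore

$$D_k^2-D_{k+1}^2\asymp L_k^2\asymp D_k^4 .$$

It follows that $D_{k+1}/D_k\to1$ and $D_{k+1}^{-2}-D_k^{-2}\asymp1$. Summing gives $D_k\asymp k^{-1/2}$. The run is slow.

*Existence.* If $F=\bar S$, then $e=d$ and U is empty. Otherwise take $y\in F\setminus\bar S$ and any $\bar x\in\bar S$. By (12), $\bar x+t(y-\bar x)\in F\cap U$ for all small $t>0$. Lemma 3.1(c) completes the proof. □

## 4. Correctness of the Heuristic Enhancement

### 4.1 Slow Runs

**Theorem 4.1.** There are constants $W_0$ and K such that the following holds in every slow run, for all sufficiently large k and every window $k,\dots,k+W-1$ with $W_0\le W\le k$.

(a) J is decisive, so each of Rules 1 and 2 is safe.

(b) Some solution $\bar u$ of (1) obeys Rule 2 and satisfies

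$$\|u-\bar u\|+\|s-w(\bar u)\|\le KW^{-1/2}.$$

(c) Some cut point of the window has $d(x^j)\ge k^{-1/2}/K$.

Part (c) shows that the line-search points cannot converge at a better rate than the SOR points.

**Proof.** In the window $L_j\asymp1/k$, so $\Sigma\asymp W/k^2$. Let p be the projection of $z^k$ on F. By (15), (17) and $e_k\le K/k$, we may take $A=K/k$ in Lemma 2.2. For $W_0$ large we have $\kappa\Sigma\ge2A^2$. Since $G\asymp\Gamma$, the lemma gives $\Gamma>0$ and

$$\|z^{k+W}-z^k\|/\Gamma\le KW^{-1/2}.$$

By (14), $\|\bar g-g\|\le Kk^{-1/2}\le KW^{-1/2}$. So (4) becomes

$$\Big\|\sum_{i\in J}(\Lambda_i/\Gamma)\,a_i-g\Big\|\le KW^{-1/2}. \tag{19}$$

The subsets of $\{a_i\}$ generate finitely many closed cones. Increase $W_0$ until the right side of (19) is less than every positive distance from g to one of them. Then g lies in the cone of J. For large k, all constraints in J are active at $z^*$. This proves (a).

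The polyhedron

$$\{\pi\ge0\mid \pi_i=0\text{ for }i\notin J,\ \textstyle\sum\pi_ia_i=g\}$$

is therefore nonempty. By (19) and Hoffman's theorem, it contains a point within $KW^{-1/2}$ of $(s,u)$. Lemma 3.1(a) gives (b).

Finally, (6) shows that the steps on cuts satisfy

$$2\sum\lambda f_{x^j}(p)\ge\kappa\Sigma-A^2\ge W/(Kk^2).$$

Since $\Gamma\le KW/k$, some cut has $f_{x^j}(p)\ge1/(Kk)$. On the other hand,

$$f_{x^j}(p)=|p-\bar x|_Q^2-|p-x^j|_Q^2\le2|p-\bar x|_Q\,|x^j-\bar x|_Q\le Kk^{-1/2}d(x^j).$$

This proves (c). □

**Corollary 4.1.** Suppose that the solution is unique and the run is slow. Eventually, every constraint whose partner is positive at the solution is violated at least once in every $W_0$ consecutive cycles. Applied together to such a window, the two rules reduce S to the solution.

**Proof.** Both rules hold at the unique solution, and Rule 2 gives the first claim. Together they set at least one member of every complementary pair to zero. Every feasible point that obeys them therefore solves (1). □

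### 4.2 Fast Runs

Rule 2 can fail on a fast run (Example 5.2). Under two further assumptions, enough overrelaxation prevents this.

**Theorem 4.2.** Suppose that some $\hat y>0$ has $w(\hat y)>0$. Then there is $\mu^*<2$, depending only on $(M,q)$, such that for $\mu_1\ge\mu^*$ there is a constant $W_0$ with the following property. Let a run satisfy $z^k\notin\bar S$ for all k and $|x^k-z^k|_Q^2=o(r_k)$; the latter holds, for instance, if $x^k=z^k$. Then J is decisive for every sufficiently late window of at least $W_0$ cycles.

**Proof.** Consider a set J that is active at a solution $\bar x$ but is not decisive. Farkas' lemma gives a vector b with $g^Tb<0$ and $a_i^Tb\ge0$ for $i\in J$. Adding a small multiple of $\hat y-\bar x$ makes all these inequalities strict. There are finitely many such sets. So there is $\nu\in(0,1)$ such that each has a unit vector b with

$$a_i^Tb\ge\nu\|a_i\|\quad(i\in J),\qquad -g^Tb\ge2\nu\|g\|.$$

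Put $\mu^*=2-\nu/4$.

Enlarging a late window preserves decisiveness, because all its relaxed constraints are active at $z^*$. By Theorem 4.1, we may thus assume that the run is fast. Let a late window of W cycles have a set J that is not decisive. By (14), every step $\Delta$ in the window has $b^T\Delta\ge\nu\|\Delta\|$. Hence

$$\sum_jL_j\le2D_k/\nu. \tag{20}$$

Each step has length at most $\mu D_k$. Also,

$$|x^j-z^*|_Q^2\le2|x^j-z^j|_Q^2+2\|Q\|D_j^2=o(D_j).$$

So (5) with $p=z^*$, together with (15) and (20), gives

$$D_k^2-D_{k+W}^2\le(2-\mu_1+o(1))\,D_k\sum_jL_j\le\tfrac34D_k^2$$

for large k, uniformly in W. Thus $D_j\ge D_k/2>0$ throughout the window, and $L_j\ge D_k/K$ by Theorem 3.1(a). Now (20) bounds W by a constant. □

### 4.3 An Enhancement Without Fill-In

Eliminating variables may destroy sparsity, a difficulty left open in Ref. 1. A decisive set can be used without elimination. Consider the linear system in $(y,\pi)$

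$$y\in S,\qquad c_i(y)=0\ \ (i\in J),\qquad \pi\ge0,\qquad \sum_{i\in J}\pi_ia_i=2Qy+q. \tag{21}$$

Its solutions satisfy the optimality conditions for minimizing f on S, so they have $y\in\bar S$. It is solvable exactly when J is decisive. If M has Z nonzero entries, then (21) has $O(n+Z)$.

**Algorithm 4.1.** Start a run, and do the following for $N=1,2,4,\dots$

Step 1. Continue the run to $z^{2N}$, recording J for the cycles $N,\dots,2N-1$.

Step 2. Separately, perform N cycles of cyclic SOR on (21), starting from $(z^{2N},0)$. Treat equations as pairs of inequalities and skip zero rows. Let y be the first component of the result.

Step 3. Report whichever of $z^{2N}$ and y has the smaller residual r.

**Theorem 4.3.** For every run there are $C$ and $\rho<1$ such that the point reported at stage N is within $C\rho^N$ of $\bar S$. Accuracy $\varepsilon$ is therefore reached in $O(\log(1/\varepsilon))$ cycles. With the strict cyclic order, each cycle costs $O(n+Z)$ operations.

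**Proof.** By Lemma 3.2, it suffices to show that one of the two candidates has residual exponentially small in N. In a fast run this is true of $z^{2N}$.

In a slow run, (21) is solvable for large N by Theorem 4.1. On a solvable linear system, (6), (7) and Hoffman's theorem show that each SOR cycle reduces the distance to the solution set by a fixed factor. There are finitely many systems (21), and the starting points are bounded. So $d(y)$, and hence $r(y)$, is exponentially small in N.

The stages up to N use $O(N)$ cycles in total. □

## 5. Examples

**Example 5.1.** The exponent in Theorem 2.1 cannot be improved. Let

$$M={\rm diag}(0,1,1),\quad q=(1,0,0)^T,\quad x=(0,t,t^2)^T,\quad z^0=(0,0,1)^T,$$

with $0<t\le1/2$ and $\mu=1$. The cut is

$$y_1+2ty_2+2t^2y_3\le t^2+t^4.$$

Check the cut, then $y\ge0$, then $w\ge0$. Suppose that a cycle starts at $(0,0,\zeta)$, where the cut is violated by $V>0$. It uses the multiplier $\lambda=V/(1+2t^2)^2$ on the cut, $\lambda$ on $y_1\ge0$, and $2t\lambda$ on $y_2\ge0$. It ends at $(0,0,\zeta-2t^2\lambda)$, with violation at least $(1-4t^4)V$. The third coordinate stays above 1/2, so nothing else is relaxed.

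The movement is proportional to V. Hence $L_j\ge L_0/2$ for $W=\lfloor1/(8t^4)\rfloor$ cycles, and $B\le4$. The tallies are $u=0$ and $s=(1,2t,0)^T$. The left side of (8) is therefore at least $\|s-w(u)\|=2t\asymp W^{-1/4}$.

**Example 5.2.** For every fixed $\mu\in(0,2)$, Rule 2 can be wrong in every window. Choose $\sqrt{|\mu-1|}<t<1$ and put

$$c=(t^2+\mu-1)/(\mu t)\in(0,1).$$

Let $n=2$, $M=0$ and $q=(c,\sqrt{1-c^2})^T$. The unique solution is 0, and every cut is $q^Ty\le0$.

Start from $z^0=q-ta_1$, where $a_1=(1,0)^T$. Relaxing the cut gives $t^2q-ta_1$. Relaxing $y_1\ge0$ then gives $t^2z^0$. The second coordinate is always positive, so the active constraint $y_2\ge0$ is never violated. Rule 2 demands $w_2=0$, which is impossible. This run is fast and meets every hypothesis of Theorem 4.2 except $\mu_1\ge\mu^*$. So $\mu^*$ must depend on the data.

## 6. Further Observations and Summary

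Rule 2 is justified by the tallies, which approximate a solution that need not be the limit of the run. When the solution is not unique, we have proved that each rule is safe separately. We do not claim that they are safe together. System (21) avoids the issue by keeping y and $\pi$ as separate unknowns.

Theorem 2.1 needs neither degeneracy nor condition (10), and its constant does not depend on q. It thus applies to any sufficiently long stall within one subproblem. The results of Sections 3 and 4 assume (10) and are asymptotic, with constants that depend on the problem.

Other methods, such as the extragradient method, are known to converge linearly on (1) (Ref. 17). The content of Theorem 4.3 is that the list of violated constraints is enough to give SOR this rate. A slow run needs of order $\varepsilon^{-2}$ cycles to come within $\varepsilon$ of a solution, and with the list it needs $O(\log(1/\varepsilon))$.
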